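# On the shape and the depth of the saddles of the p-spin spherical model.

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study the saddles of fixed index $k\ge1$ below the threshold energy in the pure $p$-spin spherical model, $p\ge3$. Where their complexity is positive, we prove that almost all of them lie inside a quartic well. The limiting law of the well depends only on $k$, and the barrier is of order $1/N$. We compute the complexity of the saddles with a small extensive barrier, to leading order in its height. Where the complexity vanishes, the energies of the saddles converge to a Poisson process. We also obtain exponential upper and lower bounds, which do not match, for the higher Betti numbers of the sublevel sets.

## 1. Introduction.

The TAP solutions of the $p$-spin spherical model are labelled by the stationary points of its Hamiltonian, and they are exponentially numerous [1]. Cavagna, Giardina and Parisi [2] sorted these points by their index $k$. Their replica computation gives a complexity $\Sigma_k$ for each class, with $\Sigma_0>\Sigma_1>\cdots$ below the threshold. They related this ordering to the Morse theorem, and they used the zero of $\Sigma_1$ to bound energy barriers from below.

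Auffinger, Ben Arous and Černý [3] proved the formula for $\Sigma_k$ as a statement about the mean. Subag [4] showed that the total number of stationary points below the threshold concentrates around its mean, and this was extended to higher energies for $p\ge32$ in [5]. Subag and Zeitouni [6] proved that the lowest minima form a Poisson process. For saddles, the preprint of Auffinger and Gold [7] treats the second moment on the exponential scale, and states concentration with an outline of the proof.

These results count the saddles without telling what they separate. Saddles near a prescribed minimum have been studied with physics methods in [8,9], and neighbouring stationary points of mixed models in [10]. Gayet [11] used Morse theory to show that, on average, extreme excursion sets consist mostly of balls, with an application to this model. To our knowledge, the barrier of a typical saddle, the law of the lowest saddle and the higher homology below the threshold have not been determined.

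We address these questions for every $p\ge3$ and every fixed $k\ge1$, strictly below the threshold. Where $\Sigma_k>0$, a typical saddle has $k$ eigenvalues of order $1/N$. Eliminating the other directions produces a *confining* quartic potential, so the saddle is only a microscopic bump at the bottom of a well. Requiring a small extensive barrier lowers the complexity by an explicit multiple of the square root of its height. At the zero of $\Sigma_k$ we obtain a Poisson limit, which extends [6] to every fixed index. Finally, the $k$-th Betti number of a sublevel set grows at a rate strictly smaller than $\Sigma_k$, and at a rate at least $\Sigma_{k+1}$ where the latter is positive.

Three ingredients come from earlier work. The two-point exponent of Section 5 is that of [4]. Estimating outliers by spherical integrals follows [12,13]. Adding a small independent field to prove a Poisson limit is an idea of [14] and [6]. There the perturbation moves the energies, whereas here it is much weaker and creates and destroys the saddles.

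## 2. The complexity and the depth.

Fix $p\ge3$ and $k\ge1$, and put $n=p-1$. Let $h$ be the centred Gaussian homogeneous polynomial on $\mathbb R^N$ with
$$\mathbb E\,h(\sigma)h(\sigma')=\frac{\langle\sigma,\sigma'\rangle^p}{Np(p-1)},$$
restricted to the unit sphere. The zero temperature energy density of [2] is $E=\sqrt{p(p-1)/2}\,h$. We call $\zeta=-ph$ the *level*. Since $E=E_{th}\zeta/2$, energies below the threshold correspond to $\zeta>2$.

For $z>2$ write $z=\theta+1/\theta$ with $\theta>1$, and set
$$\gamma(z)=\tfrac12\sqrt{z^2-4},\qquad I(z)=\int_2^z\gamma=\frac{\theta^2-\theta^{-2}}4-\log\theta,$$
$$S(z)=\tfrac12\log n-\frac{p-2}{4p}z^2,\qquad \Sigma_k(z)=S(z)-(k+1)I(z).\tag{2.1}$$
The function $\Sigma_k$ is concave and decreasing, with a unique zero $z_k>2$. Let $\mathcal N_k(z)$ be the number of stationary points of index $k$ with $\zeta\ge z$. By [3, Theorem 2.5],
$$N^{-1}\log\mathbb E\,\mathcal N_k(z)\to\Sigma_k(z),\qquad z>2.\tag{2.2}$$

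Homology is taken with coefficients in $\mathbb Z/2$. At a saddle $\sigma$ of index $k$, a small sphere in the descending directions defines a class $\alpha_\sigma\in H_{k-1}(\{h<h(\sigma)\})$. The *depth* of $\sigma$ is
$$D(\sigma)=\sup\big\{D\ge0:\ \alpha_\sigma\text{ is in the image of }H_{k-1}(\{h<h(\sigma)-D\})\big\}.$$
It is infinite when $\alpha_\sigma=0$. For a saddle of index one joining two components, it is the barrier measured from the higher of their two bottoms.

At a stationary point $\sigma$, let $V$ be spanned by the $k$ lowest eigenvectors of the Hessian. For $x\in V$ and $y\perp\sigma,V$ put
$$f(x,y)=h\Big(\frac{\sigma+x+y}{|\sigma+x+y|}\Big)-h(\sigma).$$
We say that $\sigma$ *lies in a well* of radii $a,a'$ if the following hold on the tube $|x|\le a$, $|y|\le a'$:

- $\nabla_y^2f>0$, and each fibre has an interior minimizer $y(x)$;
- $f>0$ on the boundary of the tube;
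- the *reduced function* $\varphi_\sigma(x)=f(x,y(x))$ has positive fourth derivative along every line.

The limiting well is the random polynomial on $\mathbb R^k$
$$Q(Y)=|Y|^4+P(Y)-Y^TWY.\tag{2.3}$$
Here $P$ is a centred Gaussian cubic form with covariance $\frac83\langle Y,Y'\rangle^3$. The matrix $W$ is independent of $P$ and positive definite, with density proportional to $\det W\,e^{-\operatorname{tr}W/2}$. This is the Wishart law with $k+3$ degrees of freedom. Let $D(Q)$ be the infimum, over paths from $0$ to infinity, of the maximum of $-Q$ along the path.

Below, "with high probability" means with probability tending to one as $N\to\infty$.

**Theorem 1.** *Let $2<z<z_k$ and $\gamma=\gamma(z)$. There are $a,a',c>0$ such that, with high probability, all but a fraction $e^{-cN}$ of the saddles counted by $\mathcal N_k(z)$ lie in wells of radii $a,a'$. Put*
$$\nu=4(p-2)\gamma^3,\qquad \hat\varphi_\sigma(Y)=\nu N^2\varphi_\sigma\Big(\frac{Y}{\gamma\sqrt{(p-2)N}}\Big).$$
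*The empirical law of $(\hat\varphi_\sigma,\ \nu N^2D(\sigma))$ over these saddles, averaged over orthonormal bases of $V$, converges weakly in probability to the law of $(Q,D(Q))$. The functions are considered in $C^4$ of any fixed ball.*

The total energy is a constant times $Nh$, so the typical barrier is of order $1/N$. Let $\mathcal N_k(z,\beta)$ count the saddles of index $k$ with $\zeta\ge z$ and $D(\sigma)\ge\beta$.

**Theorem 2.** *Let $2<z<z_k$ and $\eta>0$. For every sufficiently small fixed $\beta>0$, with high probability,*
$$\Big|\frac1N\log\mathcal N_k(z,\beta)-\Sigma_k(z)+2k\sqrt{(p-2)\gamma(z)^3\beta}\Big|\le\eta\sqrt\beta .$$

**Theorem 3.** *Let $\omega=-\Sigma_k'(z_k)$. To each saddle of index $k$ assign the number*
$$t(\sigma)=N(\zeta(\sigma)-z_k)+\frac{(k+1)^2}{2\omega}\log N,$$
*counting antipodal pairs once when $p$ is even. For some $c_{p,k}>0$, these points converge in law to a Poisson process of intensity $c_{p,k}e^{-\omega t}dt$. Moreover,*
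$$\mathbb P\big(\max_\sigma t(\sigma)\le t\big)\to\exp\big(-c_{p,k}\,e^{-\omega t}/\omega\big).$$

**Theorem 4.** *Let $b_k(z)$ be the $k$-th Betti number of $\{\zeta\ge z\}$. For $z>2$ there is $c>0$, locally uniform in $z$, such that $\mathbb E\,b_k(z)\le e^{N(\Sigma_k(z)-c)}$ for large $N$. If $2<z<z_{k+1}$ and $\eta>0$, then $b_k(z)\ge e^{N(\Sigma_{k+1}(z)-\eta)}$ with high probability.*

In particular, for $z$ slightly smaller than $z_k$, with high probability there are exponentially many saddles of index $k$ and yet $b_k(z)=0$.

## 3. The soft modes of the Hessian.

We keep the level in a compact interval $[z_-,z_+]\subset(2,\infty)$ containing the levels of interest in its interior, and put $\tau=(z_--2)/2$. Constants $c,C$ never depend on $N$.

For $\xi\perp\sigma$ we expand
$$h(\sigma+\xi)=-\zeta/p+\nabla h\cdot\xi+\tfrac12\xi^TG\xi+h_3(\xi)+\dots+h_p(\xi).\tag{3.1}$$
The terms are independent, and the term of degree $j$ has covariance $\binom pj\langle\xi,\xi'\rangle^j/(Npn)$. Thus $G$ is a GOE matrix with off-diagonal variance $1/N$. The spherical Hessian is $M=G+\zeta$.

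A *flag* is a pair $(\sigma,V)$ with $V\subset\sigma^\perp$ of dimension $k$. It splits $M$ into a block $\Lambda$ on $V$, a block $M_\perp=G_\perp+\zeta$, and an off-diagonal block. Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $\Lambda$, and put $\lambda_0=0$.

The Kac–Rice formula [15, Chapter 6] applies to a smooth Gaussian field with nondegenerate values and as many components as variables. It says that the intensity of its weighted zeros equals the density of the field at zero, times the conditional mean of the weight multiplied by the absolute Jacobian. We apply it on the manifold of flags, to the field made of $\nabla h$ and the off-diagonal block. Since $\nabla h$ does not depend on $V$, the Jacobian is block triangular. Its modulus is $|\det M|\prod_{i=1}^k|\det(M_\perp-\lambda_i)|$.

The manifold has volume $\prod_{j=0}^k\operatorname{vol}(S^{N-1-j})/\operatorname{vol}O(k)$. By Stirling's formula, this volume times the density of the field at zero is asymptotic to a constant times $n^{N/2}e^{(k+1)N/2}N^{-k(k-1)/4}$. The density of $(\zeta,\Lambda)$ is a constant times
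$$N^{1/2+k(k+1)/4}\exp\big(-Nn\zeta^2/2p-N\operatorname{tr}(\Lambda-\zeta)^2/4\big).$$
We denote the logarithmic potential of the semicircle law by
$$\Omega(z)=\frac{z^2}4-\frac12-I(z)=\log\theta+\frac1{2\theta^2}.$$

It follows that the stationary points of index at most $k$ with a property $\mathcal E$ have intensity, in $d\zeta\,d\Lambda$,
$$c_N\,|\det\Lambda|\,\exp\Big(N\Sigma_0(\zeta)-N\sum_{i=1}^kI(\zeta-\lambda_i)\Big)\,\mathbb E^{\zeta,\Lambda}[\Theta\,1_{\mathcal E}],\tag{3.2}$$
where $c_N\sim cN^{(k+1)/2}$ and
$$\Theta=1\{M_\perp>\max(0,\lambda_k)\}\prod_{i=0}^k\det(M_\perp-\lambda_i)\,e^{-N\Omega(\zeta-\lambda_i)} .$$
Under the conditional law $\mathbb P^{\zeta,\Lambda}$, the variables $G_\perp,h_3,\dots,h_p$ keep their original joint law. We use (3.2) only for $\lambda_k\le O(1/N)$.

To control $\Theta$, let $\psi_y(x)=\log(y+x)$ for $x\ge-2-\tau$, continued to the left by its tangent. Put
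$$\Xi=\sum_{i=0}^k\big[\operatorname{tr}\psi_{\zeta-\lambda_i}(G_\perp)-N\Omega(\zeta-\lambda_i)\big].$$
By concavity $\Theta\le e^\Xi$. Equality holds when $\|G_\perp\|\le2+\tau$, which has probability at least $1-e^{-cN}$. As a function of standard Gaussian variables, $\Xi$ has a bounded Lipschitz constant. It is therefore uniformly subgaussian about its median.

For a GOE matrix and a function analytic near $[-2,2]$, the linear statistic minus its semicircle approximation converges to a Gaussian variable. This remains true for a sequence of functions converging in a complex neighbourhood of $[-2,2]$ [16]. Hence $\mathbb E\Theta$ and $\mathbb Ee^\Xi$ have the same positive limit whenever $\zeta$ and the $\lambda_i$ converge, and it depends only on their limits.

Writing $\log(y+x)=\log y+\log(1+x/y)$ shows that the median of $\Xi$ stays bounded above even when some $\lambda_i\to-\infty$. By Cauchy–Schwarz we obtain, uniformly,
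$$\mathbb E^{\zeta,\Lambda}[\Theta1_{\mathcal E}]\le C\,\mathbb P^{\zeta,\Lambda}(\mathcal E)^{1/2}.\tag{3.3}$$
For $\Lambda<0$, convexity of $I$ then bounds (3.2) by
$$CN^{(k+1)/2}|\det\Lambda|\,e^{N\Sigma_k(\zeta)-N\gamma(\zeta)|\operatorname{tr}\Lambda|}\,\mathbb P^{\zeta,\Lambda}(\mathcal E)^{1/2}.\tag{3.4}$$

Now take a sequence $\bar z_N\to z$ and a small fixed $\delta\ge0$. Set
$$t=N(\zeta-\bar z_N),\qquad L=N(\Lambda+\delta).$$
The *window* $\mathcal W(K)$ consists of the stationary points of index at most $k$ with $|t|\le K$ and $\|L\|\le K$. Its mean size is, up to polynomial factors,
$$m_N=\exp\big(N\Sigma_0(\bar z_N)-NkI(\bar z_N+\delta)\big).$$
For $\delta=0$ the intensity in the window is
$$(c+o(1))\,N^{-(k+1)^2/2}e^{N\Sigma_k(\bar z_N)}\;e^{\Sigma_k'(z)t}\,|\det L|\,e^{\gamma\operatorname{tr}L}\,dt\,dL.\tag{3.5}$$
On $L<0$, the matrix $W=-2\gamma L$ thus has the Wishart density of (2.3). By (3.4) and (2.2), the saddles of index $k$ with $t$ bounded below that fall outside $\mathcal W(K)$ carry a fraction of the mean that vanishes as $K\to\infty$.

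## 4. The quartic well.

Put $q=q(\zeta)=(p-2)\gamma(\zeta)/4$.

**Lemma 1.** *For $0<\eta\le1/4$ there are small $a<a'$ and $\delta_1,c>0$ with the following property. If $\|\Lambda\|\le\delta_1$, then with $\mathbb P^{\zeta,\Lambda}$-probability at least $1-e^{-cN}$ the point $\sigma$ lies in a well of radii $a,a'$, and all fourth derivatives of $\varphi_\sigma$ along unit directions lie between $24q(1-\eta)$ and $24q(1+\eta)$. In particular,*
$$\big|\varphi_\sigma(x)-\tfrac12x^T\Lambda x-h_3(x)-q|x|^4\big|\le\eta q|x|^4.\tag{4.1}$$
*If $\Lambda=L/N$ with $L$ bounded and $\zeta\to z$, then $\hat\varphi_\sigma-Q_\sigma\to0$ in probability, in $C^4$ on balls, where*
$$Q_\sigma(Y)=|Y|^4+P_\sigma(Y)+2\gamma Y^TLY,\qquad P_\sigma=4\sqrt{N/(p-2)}\;h_3|_V .$$
*The form $P_\sigma$ has the law of $P$ and is independent of $G_\perp$.*

*Proof.* Outside an event of probability $e^{-cN}$ we have $\|G_\perp\|\le2+\tau$, and a net argument bounds the operator norms of all the $h_j$ by a constant. The derivatives of $f$ of any fixed order are then bounded on the unit ball, uniformly in $N$.

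Choose $a'$ so that $\nabla^2_yf\ge\tau/2$ and the level stays positive for $|x|,|y|\le a'$. The gradient and the off-diagonal block vanish at the origin, so $\nabla_yf(x,0)=O(|x|^2)$. For small $a$, the minimizer is therefore interior and $y(x)=O(|x|^2)$. Implicit differentiation bounds the first five derivatives of $\varphi_\sigma$.

Multiplying (3.1) by $(1+|\xi|^2)^{-p/2}$, with $\xi=x+y$, gives
$$f=\tfrac12\xi^TM\xi+h_3(\xi)+h_4(\xi)-\tfrac p4|\xi|^2\xi^TM\xi+\tfrac{(p-2)\zeta}8|\xi|^4+O(|\xi|^5),$$
where $h_4=0$ if $p=3$. Let $u(x)=\nabla_yh_3(x)$. Then $y(x)=-M_\perp^{-1}u(x)+O(|x|^3)$, and the quartic Taylor term of $\varphi_\sigma$ is
$$\tfrac{(p-2)\zeta}8|x|^4-\tfrac12u(x)^TM_\perp^{-1}u(x)+h_4(x)-\tfrac p4|x|^2x^T\Lambda x.\tag{4.2}$$

The vector $u(x)$ is independent of $M_\perp$, and its coordinates are independent with variance $(p-2)|x|^4/2N$. Moreover $N^{-1}\operatorname{tr}M_\perp^{-1}$ concentrates at $1/\theta$. The first two terms of (4.2) therefore concentrate at
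$$\frac{p-2}8\Big(\zeta-\frac2\theta\Big)|x|^4=q|x|^4 .$$
The coefficients of $h_3|_V$ and $h_4|_V$ have variance $O(1/N)$. In each of these statements a fixed deviation has probability at most $e^{-cN}$, and finitely many values of $x$ determine a quartic form on $V$. Taking $a$ and then $\delta_1$ small gives the bound on the fourth derivatives, hence (4.1).

We may also require $\delta_1\le qa^2/2$ and $|h_3(x)|\le qa|x|^3/4$ on $V$. Then $\varphi_\sigma>0$ on $|x|=a$, and $\varphi_\sigma\ge-qa^4/2$ everywhere. On $|y|=a'$ we get $f\ge-qa^4/2+\tau(a'-Ca^2)^2/4$, which is positive for small $a$.

When $\Lambda=O(1/N)$, the form (4.2) tends to $q|x|^4$ in probability. The last assertions follow by rescaling. ∎

**Lemma 2.** *A saddle $\sigma$ of index $k$ lying in a well is the only stationary point of index $k$ in its tube. Moreover $\alpha_\sigma\ne0$, and*
$$D(\sigma)=\inf_{\text{paths from }0\text{ to }\{|x|=a\}}\ \max_{\text{path}}\,(-\varphi_\sigma).\tag{4.3}$$

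*Proof.* Stationary points of $h$ in the tube correspond to those of $\varphi=\varphi_\sigma$, with the same index. Suppose $\varphi$ had two local maxima. On the segment joining them, $\varphi''$ is strictly convex and nonpositive at the ends, hence negative inside. This contradicts the vanishing of $\varphi'$ at both ends.

For $D\ge0$, the part of $\{h<h(\sigma)-D\}$ inside the tube is a union of components of this set. It retracts along the convex fibres onto $\{\varphi<-D\}$, compatibly with inclusions. The class $\alpha_\sigma$ becomes a small sphere around $0$. Its winding number about $0$ is one, so it is nonzero.

If a path from $0$ to the boundary avoids $\{\varphi<-D\}$, no cycle in that set winds around $0$. This gives "$\le$" in (4.3).

Conversely, suppose every such path meets $\{\varphi<-D\}$, where $-D<0$ is a regular value. The component of $0$ in $\{\varphi\ge-D\}$ is then a compact manifold in the interior of the ball. On it $\varphi<0$ except at $0$, since there is no second local maximum. Its boundary, on which $\varphi=-D$, is therefore homologous to $\alpha_\sigma$. This gives "$\ge$". ∎

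We call a point of $\mathcal W(K)$ *regular* if the event constructed in Lemma 1 holds and, in addition,
$$\operatorname{tr}M_\perp^{-1}\le N,\qquad \det(M_\perp+s)\le Ne^{N\Omega(\bar z_N+s)}\quad(s=0,\delta).\tag{4.4}$$
Here $\delta<\delta_1$. By (3.3), the irregular points carry a fraction $o(1)$ of the mean size of the window.

We call $\sigma,\sigma'$ *separated* if $|\sigma\pm\sigma'|\ge a/2$ for both signs. By Lemma 2, two regular saddles of index $k$ are separated unless $\sigma'=\pm\sigma$. For odd $p$ this uses the fact that the level is negative near $-\sigma$.

## 5. The overlap between two saddles.

Put $V^+=\operatorname{span}(\sigma,V)$ and $\varepsilon=N^{-2/5}$. Two flags are *nearly orthogonal* if all inner products between unit vectors of $V^+$ and of $V'^+$ are at most $\varepsilon$.

**Proposition 1.** *Let $2<z\le z_k$, and let $\delta\ge0$ be small enough, locally uniformly in $z$. The mean number of separated pairs of regular points of $\mathcal W(K)$ that are not nearly orthogonal is at most $m_N^2e^{-cN^{1/5}}$ for large $N$.*

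We first compute the effect of conditioning on two stationary points. For their overlap $r\in(-1,1)$ write
$$d=1-r^2,\qquad\rho=r^{p-2},\qquad\Delta=1-r^{2n}+n\rho d.$$
The inequality of arithmetic and geometric means gives $\Delta>0$. Condition both points to be stationary at level $z$. With $\ell=\langle\sigma,\cdot\rangle$ and $\ell'=\langle\sigma',\cdot\rangle$, the conditional mean of $h$ is
$$-\frac z{p\Delta}\Big[(1+n\rho)(\ell^p+\ell'^p)-p\rho r(\ell^{n}\ell'+\ell\ell'^{n})\Big].\tag{5.1}$$
Indeed, this polynomial satisfies the constraints and lies in the span of their representers.

Let $e$ be the unit tangent at $\sigma$ pointing towards $\sigma'$. Differentiating (5.1) shows that $G$ has conditional mean $-\mu ee^T$. Computing its norm shows that the density of the constraints contains the factor $\exp(-N\frac npz^2(1-g))$. Here
$$\mu=\frac{zn\rho d(1+\rho)}\Delta,\qquad g(r)=\frac{r^p(1-\rho)}\Delta .$$

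The two gradients have correlation $r^n$ in each of the $N-2$ directions orthogonal to both points, and the volume element contains $d^{(N-3)/2}$. We bound the determinants by (4.4). The Kac–Rice formula then shows that the density in $r$ of separated regular pairs with a property $\mathcal E$ is at most
$$N^Ce^{2N\Sigma_0-NF(r)}\,\mathbb P_r(\text{both regular},\ \mathcal E),\qquad F(r)=\tfrac12\log\frac{1-r^{2n}}{d}-\frac npz^2g(r).\tag{5.2}$$
Here $\mathbb P_r$ is the conditional law, with a supremum over the levels in the window. All functions of $z$ are evaluated at $\bar z_N$. Differences of order $1/N$ between levels change only constant factors.

For symmetric matrices $\Psi$ on $\sigma^\perp$ and $\Psi'$ on $\sigma'^\perp$, differentiating the covariance of $h$ gives the unconditional identity $\operatorname{Cov}(\operatorname{tr}\Psi G,\operatorname{tr}\Psi'G')=2\mathcal C/N$, where
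$$\mathcal C=\rho\operatorname{tr}\Psi\Psi'+2(p-2)r^{p-3}\langle\Psi\sigma',\Psi'\sigma\rangle+\tbinom{p-2}2r^{p-4}\langle\sigma',\Psi\sigma'\rangle\langle\sigma,\Psi'\sigma\rangle.\tag{5.3}$$
The last term is absent for $p=3$. With $T=\theta^2$ we define
$$A=(p-2)r^{p-3}d-r^{p-1},\qquad B=r^p-2(p-2)\rho d+\tbinom{p-2}2r^{p-4}d^2,$$
$$\Gamma=\theta\max(\mu,0)+\frac{2T^2A^2}{27(1-T|\rho|)}+\frac{T|B|}4 .$$

**Lemma 3.** *Let $2<z\le z_k$. Then $F(r)\ge cr^2$, and each $r\in(-1,1)$ satisfies at least one of the following:*

(i) $F(r)>(k+1)I$;

(ii) $T|\rho|<1$ *and* $F(r)>2I$;

(iii) $T|\rho|<1$ *and* $\Gamma<1$.

*Proof.* For even $p$ all these quantities are even in $r$. For odd $p$ and $r<0$, both $g$ and $\mu$ are negative, while $|A|$ and $|B|$ are even. So it suffices to take $r\ge0$.

The function $w=(1-r^{2n})/(n\rho d)$ decreases from $\infty$ to $1$ on $(0,1)$. It satisfies $\rho w<1$ and $\theta\mu=(T+1)(1+\rho)/(1+w)$. Differentiation gives
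$$g'=\frac{p\,r^n\big(1-nr^{2n-2}+(n-1)r^{2n}\big)}{\Delta^2}>0,\qquad F'=\frac np\,g'\Big(w+\frac1w-T-\frac1T\Big).$$
Thus $F$ increases while $w>T$, and then decreases to $F(1^-)=S\ge(k+1)I$. Since $F\sim r^2/2$ at zero, we get $F\ge cr^2$. We also get (i) whenever $w\le T$.

It remains to find $r_0$ such that (iii) holds on $[0,r_0]$ and $F(r_0)>2I$, because (ii) then holds for all $r\ge r_0$ with $w>T$. Both requirements become stronger as $z$ increases. So it suffices to check them at one value $z\ge z_1$, that is, at a value where $S\le2I$.

On $[0,r_0]$ we have $|A|\le A_0$ and $|B|\le B_0$, where $(A_0,B_0)=(1,2r_0)$ for $p=3$ and $(A_0,B_0)=(2r_0,1)$ for $p=4$. For $p\ge5$ and $r_0^2\le(p-4)/p$ we may take
$$A_0=(p-2)r_0^{p-3}d_0,\qquad B_0=\tbinom{p-2}2r_0^{p-4}d_0^2,\qquad d_0=1-r_0^2 .$$
Indeed, in that range $2r^2\le(p-3)d$, and these two expressions increase with $r_0$. Let $\Gamma_0$ be $\Gamma$ evaluated at $r_0$ with $A_0,B_0$ in place of $A,B$. It bounds $\Gamma$ on $[0,r_0]$.

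For $p\le20$ we use the following values. The last column is rounded up, and the three before it are rounded to four decimals.

| $p$ | $T$ | $r_0$ | $S$ | $2I$ | $F(r_0)$ | $\Gamma_0$ |
|---|---|---|---|---|---|---|
| 3 | 1.38 | 1/6 | .0045 | .0056 | .0057 | .98 |
| 4 | 1.65 | 1/4 | .0173 | .0212 | .0222 | .89 |
| 5 | 1.9 | 1/3 | .0292 | .0450 | .0464 | .76 |
| 6 | 2.05 | 2/5 | .0484 | .0633 | .0685 | .67 |
| 7–8 | 2.3 | 1/2 | .0852 | .0997 | .1067 | .85 |
| 9–12 | 2.65 | 3/5 | .1516 | .1618 | .1723 | .94 |
| 13–20 | 3.1 | 2/3 | .2521 | .2573 | .2660 | .65 |

In each row $Tr_0^{p-2}<1$, and $S$ is evaluated at the largest $p$. This is enough because, at fixed $z$, the function $p\mapsto S$ vanishes at $p=2$, decreases and then increases. Hence $\{p:S>2I\}$ is a half-line.

The last two columns are evaluated at the smallest $p$. The bound $\Gamma_0$ decreases with $p$ within each row. For $p\ge6$ the entry under $F(r_0)$ is the lower bound
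$$\tfrac12\log\frac{1-r_0^{2n}}{d_0}-z^2r_0^p,\tag{5.4}$$
which increases with $p$.

For $p\ge21$ take $z=z_1$, so that $S=2I$. Then $T\ge3.1$, because $S>0.27>2I$ at $p=21$, $T=3.1$. The function
$$z^2\big(\tfrac{19}{84}-e^{-1.75T}\big)-\tfrac12\log(3.5T)-e^{-3.5T}\tag{5.5}$$
exceeds $0.01$ at $T=3.1$ and increases afterwards. Together with $S>0$, this gives $n>3.5T$. We can therefore define $r_0$ by $nd_0=3.5T=:j$. By (5.4), the difference $F(r_0)-S$ is at least (5.5), so $F(r_0)>2I$.

Finally $r_0^{p-4}\le e^{-0.425j}=:\epsilon$, so that
$$\Gamma_0\le\frac{(T+1)j\epsilon}{1-\epsilon}+\frac{2T^2j^2\epsilon^2}{27(1-T\epsilon)}+\frac{Tj^2\epsilon}8 .$$
This is below $0.91$ at $T=3.1$ and decreases afterwards. ∎

The next lemma detects the soft modes. In it, and in the proof that follows, $\theta$ and $I$ are evaluated at $y=\bar z_N+\delta$.

**Lemma 4.** *Let $\sigma$ be regular. Let either $U=\sigma^\perp$ and $l=k$, or $U$ be a hyperplane of $\sigma^\perp$ and $l=k-1$. Then the average over orthonormal $l$-frames $v$ in $U$ satisfies*
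$$\big\langle e^{-\frac{N\theta}2\operatorname{tr}v^T(M+\delta)v}\big\rangle\ge N^{-C}e^{Nl(I+\theta^2/4-\theta y/2)}.\tag{5.6}$$
*Suppose that two regular points have $|r|\le\varepsilon/4$ and are not nearly orthogonal. Then the product of the two bounds with $l=k$ remains valid after inserting, in the joint average, the indicator of $|v^T\sigma'|+|v'^T\sigma|+\|v^Tv'\|\ge c\varepsilon$.*

*Proof.* By polar decomposition, the left side is within a constant factor of the average of $\exp(-\frac N2\operatorname{tr}x^T(M+\delta)x)$ over the shell $\{x\in U^l:\|x^Tx-\theta\|\le1/N\}$. Comparison with a Gaussian measure of variance $\theta/N$ bounds the volume of the shell by $N^C(2\pi e\theta/N)^{Nl/2}$.

Decompose $x=x_0+x_1+x_2$ orthogonally. The columns of $x_0$ lie in a fixed $l$-dimensional subspace of $V\cap U$, and those of $x_1$ lie in $V^\perp\cap U$. Those of $x_2$ lie in the remaining space, of dimension at most one. Restrict to $\|x_2\|\le1/N$. Then $x_0$ and $x_2$ contribute $O(1)$ to the exponent.

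By (4.4) and interlacing, the Gaussian integral over $x_1$ has total mass at least $N^{-C}(2\pi/N)^{Nl/2}e^{-Nl\Omega(y)/2}$. For the same reasons, $x_1^Tx_1\le(1+\theta)/2$ on a fraction $1-o(1)$ of this mass. For such $x_1$, the matrices $x_0$ that put $x$ in the shell have volume at least $N^{-C}$, and their singular values are bounded away from zero. We obtain (5.6) from the identity
$$-\tfrac12\big(\Omega(y)+1+\log\theta\big)=I+\theta^2/4-\theta y/2 .$$

For two points, a fraction $1-o(1)$ of the joint Gaussian mass also has the following property: $x_1^Tx_1'$, the projection of $x_1$ on $V'^+$ and the projection of $x_1'$ on $V^+$ are all $o(\varepsilon)$. The overlap of order at least $\varepsilon$ between the flags is then inherited by $x,x'$ through $x_0,x_0'$. ∎

*Proof of Proposition 1.* Separated pairs have $r$ in a compact subset of $(-1,1)$. The conditions of Lemma 3 are open. For small $\delta$ and large $N$ they therefore hold with uniform margins when $\theta$ and $I$ are evaluated at $y$.

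We apply Markov's inequality to the product of the averages (5.6), with $l$ and $l'$ columns. Conditioning can only lower the variance of a Gaussian linear functional. With $s=|v^Te|^2$ and $s'=|v'^Te'|^2$, this gives
$$\mathbb P_r(\text{both regular})\le N^Ce^{-N(l+l')I}\Big\langle\exp\tfrac N2\big[\theta\mu(s+s')+T\,\mathcal C\big]\Big\rangle,\tag{5.7}$$
where $\mathcal C$ is (5.3) with $\Psi=vv^T$ and $\Psi'=v'v'^T$. Let $U=\{\sigma,\sigma'\}^\perp$.

*Case (i).* Take $l=k-1$ columns in $U$, and $l'=0$. The average equals one. Hence (5.2) is at most $N^Cm_N^2e^{-N(F-(k+1)I)}$.

*Case (ii).* Take $l=l'=k-1$ columns in $U$. The overlap matrix $Z$ of two uniform frames in $U$ has density at most $N^C\det(1-Z^TZ)^{N/2-C}$. This is at most $N^Ce^{-N\|Z\|_F^2/2}$. Since $\mathcal C=\rho\|Z\|_F^2$, the average is at most $N^C$. Hence (5.2) is at most $N^Cm_N^2e^{-N(F-2I)}$.

*Case (iii).* Take $l=l'=k$. After a rotation of its columns, $v$ is obtained from a uniform frame $\bar v$ in $U$ by replacing $\bar v_1$ with $\sqrt s\,e+\sqrt{1-s}\,\bar v_1$. The variable $s$ is independent of $\bar v$ and has the law Beta$(\frac k2,\frac{N-1-k}2)$. Do the same for $v'$, and put $Z=\bar v^T\bar v'$. Using $\langle e,e'\rangle=-r$ in (5.3), we find
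$$\mathcal C\le|\rho|\,\|Z\|_F^2+2|A|\sqrt{ss'(1-s)(1-s')}\,\|Z\|_F+|B|ss'.$$

Put $\phi(s)=-\log(1-s)$. The densities of $s,s',Z$ add $-\phi(s)-\phi(s')-\|Z\|_F^2$ to the bracket in (5.7), up to a relative correction $O(1/N)$. We maximize over $\|Z\|_F$ and bound products by half sums of squares. Then we use
$$s\le\phi(s),\qquad s^2(1-s)^2\le\tfrac4{27}\phi(s),\qquad s^2\le\tfrac12\phi(s).$$
The total is at most $-(1-\Gamma)(\phi(s)+\phi(s'))$. The inequalities in (iii) are strict, so we can set aside a small fraction of the density terms before maximizing. The total is therefore at most $-c(s+s'+\|Z\|_F^2)$.

It follows that (5.2) is at most $N^Cm_N^2e^{-cNr^2}$, which suffices for $|r|>\varepsilon/4$. For $|r|\le\varepsilon/4$, the last part of Lemma 4 restricts the average to $s+s'+\|Z\|_F^2\ge c\varepsilon^2$. This again gives a factor $e^{-cN\varepsilon^2}$. ∎

## 6. Nearly orthogonal saddles.

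Let $\Phi(t,L,P_\sigma)\ge0$ be bounded, Lipschitz and invariant under $O(k)$. We assume that it is not identically zero and that it vanishes outside the window.

**Proposition 2.** *The mean of $\sum\Phi(\sigma)\Phi(\sigma')$ over nearly orthogonal pairs of points of $\mathcal W(K)$ is at most $(1+o(1))\big(\mathbb E\sum\Phi(\sigma)\big)^2$.*

*Proof.* Regard $X=\sqrt{Npn}\,h$ as a standard Gaussian vector in the space of forms of degree $p$. The inner product of two products of $p$ linear forms is $1/p!$ times the permanent of their matrix of inner products.

Let $\mathsf E$ be spanned by the forms
$$\langle\sigma,\cdot\rangle^{p-2}\langle u,\cdot\rangle\langle x,\cdot\rangle,\qquad u\in V^+,\ x\in\mathbb R^N.\tag{6.1}$$
Each element of $\mathsf E$ is a sum of $k+1$ such terms, with $u$ running over an orthonormal basis of $V^+$. The vectors $x$ can be chosen as bounded linear functions of the element. The conditioning in (3.2) fixes the projection $\mathrm{pr}_{\mathsf E}X=\xi$, where $\xi$ is a form on $V^+$ of norm $O(\sqrt N)$. The variables $G_\perp$ and $P_\sigma$ depend only on the component of $X$ orthogonal to $\mathsf E$.

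We compare the Kac–Rice integrand for two nearly orthogonal flags with the product of the one-point integrands. All estimates are uniform in the flags and in the window.

*The densities.* By the permanent formula, $\mathrm{pr}_{\mathsf E}\mathrm{pr}_{\mathsf E'}$ is the sum of an operator of norm $O(\varepsilon^2)$ and rank $O(N)$, and one of norm $O(\varepsilon)$ and bounded rank. Its Hilbert–Schmidt norm therefore tends to zero. In particular the joint law of the constraints is nondegenerate. Also
$$\langle\xi,\xi'\rangle=O(N\varepsilon^3),\qquad\|\mathrm{pr}_{\mathsf E}\xi'\|^2+\|\mathrm{pr}_{\mathsf E'}\xi\|^2=O(N\varepsilon^4),$$
and both tend to zero. Expanding the determinant and the inverse of the covariance shows that the joint density is $1+o(1)$ times the product of the two densities.

*The conditioning.* The conditioned field can be realized as $X+X_1+X_2$, with $X_1\in\mathsf E$, $X_2\in\mathsf E'$ and
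$$X_2=\xi'-\mathrm{pr}_{\mathsf E'}X+O_{\mathbb P}(\varepsilon\sqrt N).$$
Only $X_2$ affects $G_\perp$ and $P_\sigma$. It changes $P_\sigma$ by $O_{\mathbb P}(\varepsilon^2\sqrt N)$, which tends to zero.

Write $X_2$ in the form (6.1) for the second flag. Its vectors $x$ satisfy $|x|=O_{\mathbb P}(\sqrt N)$ and $\langle x,\sigma\rangle=O_{\mathbb P}(\varepsilon\sqrt N)$. Differentiating twice at $\sigma$, we see that $G_\perp$ changes by a matrix of bounded rank and norm $O_{\mathbb P}(\varepsilon)$. So $\Xi$ changes by $o_{\mathbb P}(1)$.

The same holds at the second flag. Gaussian concentration gives uniform integrability. Hence the conditioning changes $\mathbb E[\Phi e^\Xi\,\Phi'e^{\Xi'}]$ by $o(1)$.

*The remaining correlation.* We use the Gaussian identity
$$\operatorname{Cov}(F_1,F_2)=\int_0^1\mathbb E\langle\nabla F_1(X),\nabla F_2(X^{(s)})\rangle\,ds,$$
where $X^{(s)}$ is a copy of $X$ with correlation $s$. The derivative of $\Xi$ with respect to $G$ is a matrix of bounded operator norm. By (5.3), $\langle\nabla\Xi,\nabla\Xi'\rangle=O(\varepsilon+1/N)$. The gradient of $\Phi$ is a bounded form on $V^+$. Its inner product with $\nabla\Phi'$ is $O(\varepsilon^3)$, and its inner product with $\nabla\Xi'$ is $O(N^{-1/2})$. Thus the covariance of $\Phi e^\Xi$ and $\Phi'e^{\Xi'}$ tends to zero.

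Since $\Theta\le e^\Xi$ and $\mathbb E(e^\Xi-\Theta)\to0$, integration over the flags and the window completes the proof. ∎

Now let $z<z_k$ and let $\delta$ be small, so that $m_N$ grows exponentially. Suppose that $\Phi$ is supported on points of index $k$, and consider its sum over regular points. Pairs that are not separated have $\sigma'=\pm\sigma$. The other pairs are covered by Propositions 1 and 2. So the second moment is at most $1+o(1)$ times the squared mean. Irregular points are negligible in mean, and we conclude that
$$\frac{\sum_\sigma\Phi(\sigma)}{\mathbb E\sum_\sigma\Phi(\sigma)}\to1\quad\text{in probability}.\tag{6.2}$$

## 7. Barriers and topology.

We begin with a consequence of the first moment. Among the saddles counted by $\mathcal N_k(z)$, call *exceptional* those with $\zeta>z_+$, those with $\|\Lambda\|>\delta_1$, and those for which the event of Lemma 1 fails. By (2.2) and (3.4),
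$$\mathbb E\,\#\{\text{exceptional saddles}\}\le e^{N(\Sigma_k(z)-c)},\tag{7.1}$$
where $c>0$ depends on $\eta$ and is locally uniform in $z$.

*Proof of Theorem 1.* Take $\delta=0$ and $\bar z_N=z$. By (3.5), the tail estimate that follows it, and (6.2), we have $\mathcal N_k(z)/\mathbb E\mathcal N_k(z)\to1$ in probability. For the same reasons, the empirical law of $Q_\sigma$ converges to the law of $Q$. The first assertion now follows from (7.1) and Markov's inequality.

By Lemma 1 and (3.3), replacing $Q_\sigma$ with $\hat\varphi_\sigma$ has a vanishing effect outside a vanishing fraction of the saddles. When the coefficients of $Q_\sigma$ are bounded, (4.1) shows that $\hat\varphi_\sigma$ is positive outside a fixed ball. The functional (4.3) is then determined on that ball, where it is 1-Lipschitz in the uniform norm. This gives the joint convergence with the depth. ∎

*Proof of Theorem 2.* Consider a saddle that is not exceptional. Follow the ray along the eigenvector of $\lambda_k$, oriented so that $h_3\ge0$ on it. By (4.1) and (4.3),
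$$D(\sigma)\le\frac{\lambda_k^2}{16(1-\eta)q}.$$
Thus $D(\sigma)\ge\beta$ forces $|\operatorname{tr}\Lambda|\ge4k\sqrt{(1-\eta)q\beta}$. Both $\gamma$ and $q$ increase with the level. So (3.4) and (7.1) give, for small $\beta$,
$$\limsup\frac1N\log\mathbb E\,\mathcal N_k(z,\beta)\le\Sigma_k(z)-4k\gamma\sqrt{(1-\eta)q\beta}.$$
Markov's inequality turns this into a bound that holds with high probability.

For the lower bound, take $\delta=4\sqrt{q\beta/(1-2\eta)}$ and count the regular points with $0\le t\le1$ and with $L$ and $P_\sigma$ bounded. By (6.2), their number grows at the rate
$$\Sigma_0(z)-kI(z+\delta)=\Sigma_k(z)-k\gamma\delta+O(\delta^2).$$
For each of them, (4.1) gives
$$\varphi_\sigma\le-\frac{(1-\eta)\delta^2}{16q}+o(1)\qquad\text{on the sphere }|x|^2=\frac\delta{4q}.\tag{7.2}$$
Hence $D(\sigma)\ge\beta$. Since $4\gamma\sqrt q=2\sqrt{(p-2)\gamma^3}$ and $\eta$ is arbitrary, the theorem follows. ∎

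*Proof of Theorem 4.* When the sublevel set crosses a critical value, $b_k$ increases by at most the dimension of the space of linear relations among the classes $\alpha_\sigma$ of the saddles of index $k$ at that value. A saddle lying in a well occurs in no such relation. Indeed, by Lemma 2 its class is nonzero and is supported in components that carry none of the other classes. So $b_k(z)$ is at most the number of exceptional saddles, and (7.1) gives the upper bound.

For the lower bound we use the points of the preceding proof, with index $k+1$, with $\eta=1/4$ in Lemma 1, and at the level $z'=z-p\delta^2/(64q(z))$. Each of these saddles lies outside $\{\zeta\ge z\}$. By (7.2), a $k$-sphere around it lies inside.

The component of $\{\zeta\ge z\}$ containing this sphere is confined to the tube. It retracts onto a subset of $\mathbb R^{k+1}\setminus\{0\}$ in which the sphere winds around the origin. It therefore has nonzero $H_k$.

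By (4.1), this component is within distance $O(\sqrt\delta)$ of its saddle. Distinct regular saddles are at distance at least $a/2$, so for small $\delta$ they give distinct components. Their number grows at the rate $\Sigma_0(z')-(k+1)I(z'+\delta)$, which tends to $\Sigma_{k+1}(z)$ as $\delta\to0$. ∎

## 8. The lowest saddles.

We now prove Theorem 3. Take $\delta=0$ and
$$\bar z_N=z_k-\frac{(k+1)^2\log N}{2\omega N}.$$
For even $p$ we identify antipodal points. Let $J$ be a finite union of bounded intervals, and let $\mathcal Y(h)$ count the saddles of index $k$ with $t\in J$. By (3.5),
$$\mathbb E\,\mathcal Y\to\lambda=c_{p,k}\int_Je^{-\omega t}dt.$$
By Kallenberg's criterion [17, Theorem 4.7], convergence of the means and of the probabilities $\mathbb P(\mathcal Y=0)$ to their Poisson values, for all such $J$, implies convergence of the process.

The regular saddles in $\mathcal W(K)$ carry all of the mean of $\mathcal Y$, up to an amount that vanishes as $K\to\infty$. By Propositions 1 and 2, their second factorial moment is at most $\lambda^2+o(1)$. So every subsequential limit $\mathcal Y_\infty$ satisfies
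$$\mathbb E\,\mathcal Y_\infty=\lambda,\qquad\mathbb E\,\mathcal Y_\infty(\mathcal Y_\infty-1)\le\lambda^2.\tag{8.1}$$

*Tilting a well.* Let $h^*$ be an independent copy of $h$. For fixed $R>0$ put
$$\tilde h=\sqrt{1-R^2/N^2}\;h+(R/N)\,h^*.$$
The pair $(h,\tilde h)$ is exchangeable. Let $\sigma\in\mathcal W(K)$ be regular for $h$, and let $\sigma(x)$ be the point with coordinates $(x,y(x))$. With high probability the derivatives of $h^*$ are bounded. By the implicit function theorem, the reduced function of $\tilde h$ in the same chart is then, up to a constant,
$$\varphi_\sigma(x)+(R/N)\,h^*(\sigma(x))+O(N^{-2})\qquad\text{in }C^4 .$$

Given $h$, the first two derivatives of $h^*(\sigma(x))$ at zero are Gaussian and of order $N^{-1/2}$. After the rescaling of Theorem 1, the reduced function is therefore
$$Q_\sigma(Y)+c_1R\,\langle\xi_\sigma,Y\rangle+\text{const}+o_{\mathbb P}(1)\tag{8.2}$$
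in $C^2$ on balls. Here $c_1>0$ is a constant. The vector $\xi_\sigma$ is the normalized gradient of $h^*$ along $V$, which is standard Gaussian. The covariance of these vectors at two nearly orthogonal flags tends to zero.

The fourth derivatives along lines remain bounded away from zero. Hence all stationary points of $\tilde h$ in the tube have $|Y|=O_{\mathbb P}(1)$, and their levels differ from $\zeta(\sigma)$ by $o_{\mathbb P}(1/N)$. At most one of them has index $k$. By Sard's theorem, the polynomial in (8.2) has only nondegenerate critical points for almost every $\xi_\sigma$. So, up to an event of probability $o(1)$, the tube contains a saddle of index $k$ of $\tilde h$ exactly when this polynomial has a local maximum.

The tube also contains a local minimum of $\tilde h$. By the min–max principle applied along the graph of the minimizer, its $k$ lowest eigenvalues are $O_{\mathbb P}(1/N)$.

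*Independent trials.* Fix $\eta>0$, and apply the last observation with the roles of $h$ and $\tilde h$ exchanged. For $K=K(R,\eta)$ large, with probability at least $1-\eta-o(1)$, every saddle counted by $\mathcal Y(\tilde h)$ is within distance $o(1)$ of a point of the window $\mathcal W(K)$ of $h$.

Choose a maximal separated family $\sigma_i$ in this window. Its size is tight. With high probability its points are regular and, by Proposition 1, nearly orthogonal, so their tubes are disjoint. Every other point of the window lies in one of these tubes, and hence within $O_{\mathbb P}(N^{-1/2})$ of its centre.

Let $\chi_i$ indicate that $t(\sigma_i)\in J$ and that the $i$-th tube contains a saddle of index $k$ of $\tilde h$. By (3.5), levels close to the boundary of $J$ can be neglected. We pass to a joint subsequential limit in law. By (8.2), the $\chi_i$ become conditionally independent Bernoulli variables with random parameters $\pi_i$. They satisfy $\sum\chi_i\le\mathcal Y_\infty$, with equality outside an event of probability $\eta$.

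To bound $\sum\pi_i^2$, repeat the perturbation with a second independent copy of $h^*$. The two perturbed fields are related to each other in the same way, with $R$ replaced by $\sqrt2R+o(1)$. A tube that succeeds twice gives a saddle of the first field whose well still contains a saddle of index $k$ of the second. By (3.5) and (8.2),
$$\mathbb E\sum\pi_i^2\le\lambda\,\kappa(R),\qquad\kappa(R)=\mathbb P\big(Q+\sqrt2c_1R\langle\xi,\cdot\rangle\text{ has a local maximum}\big),$$
where $\xi$ is standard Gaussian and independent of $Q$. The set where $\nabla^2Q\le0$ is bounded, and so is its image under $\nabla Q$. Hence $\kappa(R)\to0$ as $R\to\infty$.

*The limit.* Put $\Pi=\sum\pi_i$. From (8.1) and Cauchy–Schwarz,
$$\mathbb E\,\Pi\ge\lambda-\sqrt{\eta(\lambda^2+\lambda)},\qquad\mathbb E\,\Pi^2\le\lambda^2+\lambda\kappa(R).$$
So $\Pi\to\lambda$ in $L^2$ as $\eta\to0$ and $R\to\infty$. Since $|\prod(1-\pi_i)-e^{-\Pi}|\le\sum\pi_i^2$, we obtain $\mathbb P(\mathcal Y_\infty=0)=e^{-\lambda}$. This proves the Poisson limit.

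By (3.4) and (2.2), the mean number of saddles of index $k$ with $t\ge K$ is at most $Ce^{-cK}+o(1)$. The law of the maximum follows. ∎

## 9. Conclusions.

For fixed $k\ge1$, strictly below the threshold and where $\Sigma_k>0$, the complexity of [2] is dominated by saddles inside quartic wells. The reason is the sign of the coefficient $q=(p-2)\sqrt{z^2-4}/8$, which is positive throughout this range. After rescaling, neither $p$ nor the energy appears in the law of the well. The lower bound on barriers given in [2] is unaffected, but saddles with an extensive barrier are exponentially rare among those counted by $\Sigma_1$.

The same structure shows that the Morse bound $b_k\le\mathcal N_k$ is exponentially far from sharp in this range, since almost every saddle of index $k$ fills a small cycle of dimension $k-1$. It also explains the Poisson law of the lowest saddles: each well carries at most one of them, and a weak perturbation tilts different wells independently.

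Two questions remain open. Theorem 2 gives the complexity at fixed depth only to leading order in $\beta$. Theorem 4 places the growth rate of $b_k$ in $[\Sigma_{k+1},\Sigma_k)$ when $\Sigma_{k+1}>0$, and we have not determined whether the lower value is exact.
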